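\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\ls}{\leqslant}
\newcommand{\gr}{\geqslant}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\inte}{\operatorname{int}}

\begin{document}
\small

\title{\bf Convex bodies with prescribed wet parts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\footnotesize
Let $w_K(t)$ be the relative volume of the wet part of a convex body $K\subseteq\R^n$ at level $t$. Let $\varphi$ be a convex function on $[0,\infty)$ such that $\varphi(0)=1$, $\varphi(u)\gr1+u$, and $e^{-u}\varphi(u)$ is non-increasing. For every $n\gr2$ we construct a convex body with
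$$w_K(t)\approx_n t\,\varphi\Big(\frac{\log(1/t)}{n+1}\Big)^{n-1},\qquad 0<t\ls1.$$
For $n=2$ and $n=3$ we prove that the wet part of every convex body has this form, so the possible wet-part functions are determined up to absolute constants. In every dimension, the construction shows that the relative wet-part estimate of Pafis and the doubling inequality of Giannopoulos and Pafis are, up to logarithmic factors, the only restrictions on the wet-part function of a log-concave measure. We also prove, in every dimension, that $w_K(t)/(t\log^{n-1}(e/t))$ is non-increasing up to a dimensional constant.
\end{abstract}

\section{Introduction}\label{sec:intro}

This paper asks which functions occur as the measure of the wet part of a convex body or of a log-concave measure. We first recall the known restrictions.

Throughout, $n\gr2$. The notation $A\lesssim B$ means that $A\ls C_nB$ with $C_n$ depending only on $n$, and $A\approx_nB$ means that $A\lesssim B\lesssim A$.

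For a log-concave probability measure $\mu$ on $\R^n$, let $q_\mu(x)$ be the least measure of a closed half-space containing $x$, and let $w_\mu(t)=\mu(\{q_\mu\ls t\})$. When $\mu$ is uniform on a convex body $K$ we write $w_K$. B\'ar\'any and Larman \cite{BL} showed that, for small $t$,
\begin{equation}\label{eq:BL}
t\log^{n-1}(e/t)\lesssim w_K(t)\lesssim t^{2/(n+1)}.
\end{equation}
Simplices attain the left side and balls attain the right side. The ratio $w_\mu(t)/t$ counts several things. Up to dimensional constants, it is the size of an economic cap covering at level $t$ \cite{BL,P}. For $t=1/N$ and large $N$, it is also the order of the expected number of faces, of any given dimension, of the convex hull of $N$ random points \cite{B,P2}.

Two recent inequalities compare different levels. The first is due to Pafis \cite[Theorem~1.5]{P}, who derived it from his economic covering theorem for log-concave measures. The second is due to Giannopoulos and Pafis \cite[Theorem~1.1]{GP}.

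\begin{theorem}[\cite{P,GP}]\label{th:known}
There is $t_n>0$ such that every log-concave probability measure $\mu$ on $\R^n$ satisfies
\begin{align}
w_\mu(s)&\lesssim (s/t)^{2/(n+1)}w_\mu(t),&&0<s\ls t<t_n,\label{eq:relative}\\
w_\mu(t)&\lesssim (t/s)\log^{n-1}(et/s)\,w_\mu(s),&&0<s\ls t<1.\label{eq:doubling}
\end{align}
\end{theorem}

Since $t\ls w_\mu(t)\ls1$, the inequalities \eqref{eq:BL}--\eqref{eq:doubling} extend to all $t\ls1$, and we use them in that range.

The ball shows that the exponent in \eqref{eq:relative} cannot be raised. This leaves room for improvements of other kinds. A body that has behaved like a polytope over a long range of levels might be unable to return to the extremal rate. There might also be inequalities that involve three or more levels. We show that there is no obstruction of the first kind. For convex bodies in dimensions two and three we find an inequality of the second kind, and prove that it completes the list of restrictions.

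\medskip

\noindent\textbf{Main results.} Call $\varphi:[0,\infty)\to[1,\infty)$ a \emph{profile} if it is convex, $\varphi(0)=1$, $\varphi(u)\gr1+u$, and $e^{-u}\varphi(u)$ is non-increasing. The smallest profile $1+u$ and the largest profile $e^u$ correspond to the two sides of \eqref{eq:BL}.

\begin{theorem}\label{th:construction}
For every $n\gr2$ and every profile $\varphi$ there is a convex body $K\subseteq\R^n$ such that
\begin{equation}\label{eq:main}
w_K(t)\approx_n t\,\varphi\Big(\frac{\log(1/t)}{n+1}\Big)^{n-1},\qquad0<t\ls1.
\end{equation}
The constants do not depend on $\varphi$.
\end{theorem}

The construction is carried out in Section~\ref{sec:construction}. It limits all possible improvements of Theorem~\ref{th:known}. Let $\Omega_n$ be the class of functions $\omega:(0,1]\to(0,1]$ with $\omega(1)=1$ and
$$s/t\ls\omega(s)/\omega(t)\ls(s/t)^{2/(n+1)},\qquad0<s\ls t\ls1.$$

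\begin{corollary}\label{cor:logconcave}
Let $n\gr2$. The following estimates hold for all $0<t\ls1$.
\begin{enumerate}
\item[\rm(a)] For every log-concave probability measure $\mu$ on $\R^n$ there is $\omega\in\Omega_n$ with $w_\mu(t)\lesssim\omega(t)\lesssim w_\mu(t)\log^{n-1}(e/t)$.
\item[\rm(b)] For every $\omega\in\Omega_n$ there is a convex body $K\subseteq\R^n$ with $\omega(t)\lesssim w_K(t)\lesssim\omega(t)\log^{n-1}(e/t)$. If $\omega(t)/t^{1-\delta}$ is non-increasing for some $\delta>0$, the logarithmic factor can be replaced by $1+1/\delta$.
\end{enumerate}
\end{corollary}

In low dimensions Theorem~\ref{th:construction} has an exact converse.

\begin{theorem}\label{th:converse}
Let $n\in\{2,3\}$. For every convex body $K\subseteq\R^n$ there is a profile $\varphi$ for which \eqref{eq:main} holds.
\end{theorem}

The new restriction is that $(w_K(t)/t)^{1/(n-1)}$ is, up to constants, a \emph{convex} function of $\log(1/t)$. Theorems~\ref{th:construction} and~\ref{th:converse} also describe all growth rates of economic cap coverings and of random polytopes in these dimensions. For instance, up to absolute constants and for large $N$, the expected vertex numbers of random polytopes in three-dimensional convex bodies are exactly the sequences $\varphi(\frac14\log N)^2$.

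We do not know whether Theorem~\ref{th:converse} holds for $n\gr4$. Its proof, in Section~\ref{sec:converse}, uses the dimension only through Euler's formula. One of its consequences can be proved in all dimensions by a different argument, given in the same section.

\begin{theorem}\label{th:lower}
For every $n\gr2$ and every convex body $K\subseteq\R^n$,
$$w_K(s)\gtrsim\frac st\left(\frac{\log(e/s)}{\log(e/t)}\right)^{n-1}w_K(t),\qquad0<s\ls t\ls1.$$
\end{theorem}

This is the relative form of the lower bound in \eqref{eq:BL}, as \eqref{eq:relative} is of the upper bound. It is sharp for simplices at every pair of levels. Neither Theorem~\ref{th:converse} nor Theorem~\ref{th:lower} extends to all log-concave measures, since the Gaussian wet part has order $t\log^{(n-1)/2}(1/t)$ \cite[Section~3]{P}.

\medskip

The closest earlier examples that we know of are the following. B\'ar\'any and Larman \cite{BL} showed that a Baire-typical body oscillates between nearly the two extremes of \eqref{eq:BL}. For the related volume growth of Hilbert geometries, Vernicos \cite{V2} identified the exponential rate with a rate of polytopal approximation in dimensions two and three, and obtained examples of intermediate growth. Vernicos and Walsh \cite{VW} extended the identification to all dimensions by counting flags. These results do not determine the possible growth functions up to constants. We follow \cite{V2,VW} in passing through approximating polytopes. Our main new tool is a bound for the growth of the wet part of a polytope between two arbitrary levels (Theorem~\ref{th:polytope}).

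Section~\ref{sec:prelim} collects estimates for the depth function. Section~\ref{sec:polytopes} treats polytopes and nets. Section~\ref{sec:construction} contains the construction, and Section~\ref{sec:converse} the necessary conditions.

\section{Notation and depth estimates}\label{sec:prelim}

Put $d=n-1$ and write $|\cdot|$ for volume. It is convenient not to normalize. For a convex body $K$ and $x\in K$, let $v_K(x)$ be the least volume of a cap $K\cap H$, where $H$ is a closed half-space containing $x$. Set
$$W_K(t)=|\{x\in K:v_K(x)\ls t\}|,\qquad R_K(t)=W_K(t)/t.$$
Thus $R_K(t|K|)=w_K(t)/t$. If $L\subseteq K$ then $v_L\ls v_K$ on $L$. Hence, if countably many convex bodies $L_i\subseteq K$ cover $K$ up to a null set, then
\begin{equation}\label{eq:subadditive}
R_K(t)\ls\sum_iR_{L_i}(t).
\end{equation}

The function $v_K$ is continuous and vanishes on $\partial K$, and $v_K^{1/n}$ is concave by the Brunn--Minkowski inequality. At the centroid, $v_K\gr|K|/e$ by Gr\"unbaum's inequality. If $0\in\inte(K)$ and $\|\cdot\|_K$ is the gauge of $K$, some half-space through $x$ misses the interior of $\|x\|_KK$, so
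\begin{equation}\label{eq:gauge}
v_K(x)\ls n(1-\|x\|_K)|K|.
\end{equation}
Let $M_K(x)=K\cap(2x-K)$ be the Macbeath region at $x\in\inte(K)$. Then
\begin{equation}\label{eq:macbeath}
v_K(x)\approx_n|M_K(x)|\approx_n|(K-x)^\circ|^{-1}.
\end{equation}
The first comparison is from \cite{BL}. For the second, put $A=(K-x)^\circ$. The polar of $M_K(x)-x$ is $\conv(A\cup-A)$, whose volume lies between $|A|$ and $|A-A|\ls4^n|A|$. By John's theorem, the volume product of a symmetric body is $\approx_n1$.

Let $\lambda_K$ be the measure with density $1/v_K$ on $\inte(K)$. By \eqref{eq:relative} we can fix $a=a_n\in(0,1)$ for which the first of the following estimates holds, and the second is then immediate:
\begin{equation}\label{eq:shell}
W_K(at)\ls\tfrac12W_K(t),\qquad\lambda_K(\{at<v_K\ls t\})\approx_nR_K(t),\qquad0<t\ls|K|.
\end{equation}

The next lemma says that depth grows at least linearly as one moves away from a supporting hyperplane along a long chord.

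\begin{lemma}\label{lem:sliding}
Let $x,y\in K$ and $z=(1-\theta)x+\theta y$, where $0\ls\theta\ls1/2$. Let $\ell$ be an affine function that is non-negative on $K$, with $\ell(z)>0$ and $\ell(x)\ls\varepsilon\ell(z)$. Then $v_K(x)\lesssim\varepsilon v_K(z)$.
\end{lemma}

\begin{proof}
We may assume that $x\in\inte(K)$. Put $A=M_K(x)-x$ and $b=z-x$. By convexity, $M_K(z)-z$ contains $\frac12A$ and $\pm b$. In view of \eqref{eq:macbeath}, this settles the case $\varepsilon\gr1/2$.

If $\varepsilon<1/2$, then $\ell(x-rb)\gr0$ forces $r\ls2\varepsilon$. Hence the central chord of $A$ in direction $b$ is at most $2\varepsilon$ times as long as that of $M_K(z)-z$. The volume of a symmetric convex body equals, within a factor $n$, the length of this chord times the volume of the projection onto $b^\perp$. Therefore $|A|\lesssim\varepsilon|M_K(z)|$.
\end{proof}

Let $d_K$ be the Hilbert metric on $\inte(K)$, that is, half the logarithm of the cross-ratio, and let $B_K(z,r)$ be its open balls. If $d_K(x,z)\ls r$, then $z=\theta x+(1-\theta)y$ for some $y\in K$ and $\theta\in[e^{-2r},1]$. Consequently
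\begin{equation}\label{eq:harnack}
\ell(x)\ls e^{2r}\ell(z),\qquad v_K(x)\ls e^{2nr}v_K(z)
\end{equation}
for every affine $\ell$ that is non-negative on $K$. The lower bound in the next lemma is due to Vernicos \cite{V1}. We include a short derivation from \eqref{eq:BL}.

\begin{lemma}\label{lem:balls}
There is $r_n>0$ such that $r^n\lesssim\lambda_K(B_K(z,r))\lesssim e^{2nr}$ for all $z\in\inte(K)$ and $r\gr r_n$.
\end{lemma}

\begin{proof}
The Finsler unit ball of $d_K$ at $x$ lies between $M_K(x)-x$ and twice this set. So $\lambda_K$ is comparable to the Busemann volume of $d_K$, which is projectively invariant.

Translate $z$ to $0$ and let $\xi$ be the centroid of $K^\circ$. The map $x\mapsto x/(1-\ip x\xi)$ fixes $0$ and sends $K$ to $(K^\circ-\xi)^\circ$. We may therefore assume that $-K\subseteq nK$ and $|K|=1$. Then $v_K(0)\gtrsim1$, and \eqref{eq:harnack} gives the upper bound.

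Moreover, $d_K(0,x)\ls\frac12\log\frac{n+1}{1-\|x\|_K}$. By \eqref{eq:gauge}, the ball $B_K(0,r)$ contains $\{v_K>e^{-r}\}$ when $r$ is large. By \eqref{eq:shell} and \eqref{eq:BL}, the shell $\{a^{i+1}<v_K\ls a^i\}$ has $\lambda_K$-measure $\gtrsim(1+i)^d$. Sum over the $i\gr0$ with $a^{i+1}\gr e^{-r}$.
\end{proof}

\section{Wet parts of polytopes}\label{sec:polytopes}

For a full-dimensional polytope $P$, subdivide the normal cone at each vertex into simplicial cones with disjoint interiors. Let $m(P)$ be the least possible total number of these cones.

\begin{theorem}\label{th:polytope}
For every $n\gr2$, every $n$-dimensional polytope $P$ and all $0<s\ls t$,
$$R_P(s)\lesssim R_P(t)+m(P)\log^{d}(et/s).$$
\end{theorem}

We first express $R_P$ as the measure of a set of rays. For a measurable cone $\mathcal C\subseteq(0,\infty)^n$ put
$$\Lambda(\mathcal C)=\int_{\mathcal C\cap\{x_j=1\}}\prod_{k\ne j}\frac{dx_k}{x_k}.$$
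In logarithmic coordinates this is Lebesgue measure on $\R^n/\R(1,\ldots,1)$, normalized so that the image of $\mathbb Z^n$ has covolume one. In particular, it does not depend on $j$.

Fix a subdivision with $m(P)$ cones. Let $B$ be one of them, with generators $\xi_1,\ldots,\xi_n$, belonging to the vertex $p$. In the affine coordinates $x_k=\ip{p-x}{\xi_k}$ we have $p=0$ and $P\subseteq[0,\infty)^n$. Let $\mathcal C_B(t)\subseteq(0,\infty)^n$ be the union of the open rays from $p$ that meet $\{v_P\gr t\}$. This is a convex cone, possibly empty. The function
$$\Lambda_P(t)=\sum_B\Lambda(\mathcal C_B(t))$$
is finite and non-increasing.

\begin{lemma}\label{lem:rays}
For $0<t\ls|P|$ we have $\Lambda_P(t)\lesssim R_P(t)\lesssim\Lambda_P(at)$.
\end{lemma}

\begin{proof}
Let $h_P$ be the support function. We use the standard decomposition
$$n!\,|(P-x)^\circ|=\int_{\R^n}e^{\ip x\xi-h_P(\xi)}\,d\xi=\sum_B\frac{|\det(\xi_1,\ldots,\xi_n)|}{x_1\cdots x_n}.$$
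By \eqref{eq:macbeath}, $\lambda_P$ is comparable to the sum over $B$ of the measures $\prod_kdx_k/x_k$ on $P$. Each of these is the product of $\Lambda$ and the measure $dr/r$ along the rays. By \eqref{eq:shell}, it remains to estimate the $dr/r$-measure $I$ of $\{at<v_P\ls t\}$ on a ray. Write the intersection of the ray with $P$ as $\{rx:0<r\ls1\}$.

Suppose that the ray lies in $\mathcal C_B(t)$, and let $r_1$ be the least $r$ with $v_P(rx)=t$. By concavity of $v_P^{1/n}$, the shell contains $rx$ for $a^{1/n}r_1<r\ls r_1$. Hence $I\gtrsim1$.

If the ray does not lie in $\mathcal C_B(at)$, then $I=0$. On any ray, suppose that $r<r'\ls1/2$ and that both $rx$ and $r'x$ lie in the shell. Lemma~\ref{lem:sliding}, applied on the segment $[rx,x]$ with the first coordinate as $\ell$, gives $at\lesssim(r/r')t$. Thus $r'/r\lesssim1$, and $I\lesssim1$.
\end{proof}

\begin{corollary}\label{cor:monotone}
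For every convex body $K$ and all $0<s\ls t$ we have $R_K(t)\lesssim R_K(s)$. If $t\ls|K|$, then
\begin{equation}\label{eq:window}
\lambda_K(\{s<v_K\ls t\})\lesssim\log(et/s)\,R_K(s).
\end{equation}
\end{corollary}

\begin{proof}
For a polytope and $t\ls|P|$,
$$R_P(t)\lesssim\Lambda_P(at)\ls\Lambda_P(as)\lesssim R_P(as)\ls R_P(s)/a.$$
Since $R_P$ decreases on $[|P|,\infty)$, the restriction on $t$ can be dropped.

For general $K$, take a polytope $P\subseteq K$ with $\delta=|K\setminus P|\ls s/2$. Then $v_P\ls v_K\ls v_P+\delta$ on $P$. Hence $W_K(t)\ls W_P(t)+\delta$ and $W_P(s/2)\ls W_K(s)$, and we let $\delta\to0$. Finally, \eqref{eq:window} follows by summing \eqref{eq:shell} over the levels $a^it>s$.
\end{proof}

The main step combines Blichfeldt's principle with the fact, familiar from tropical convexity \cite{DS}, that a sum of vectors of very different shapes is close to their coordinatewise maximum.

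\begin{lemma}\label{lem:cones}
Let $\mathcal C,\mathcal C'\subseteq(0,\infty)^n$ be convex cones and $0<\varepsilon\ls1$. Assume that $x+y\in\mathcal C'$ whenever $x,y\in\mathcal C$ satisfy $x_k\ls\varepsilon y_k$ and $y_l\ls\varepsilon x_l$ for some $k,l$. Then
$$\Lambda(\mathcal C)\ls8^n\Lambda(\mathcal C')+\log^d(2/\varepsilon^2).$$
\end{lemma}

\begin{proof}
Put $L=\log(2/\varepsilon^2)$. Call two rays congruent if their logarithmic images differ by an element of $L\mathbb Z^n$. The rays of $\mathcal C$ that are congruent to no other ray of $\mathcal C$ inject into a torus of volume $L^d$, so their measure is at most $L^d$.

Let the ray of $x\in\mathcal C$ be congruent to a different ray of $\mathcal C$. Choose $y$ on the latter with $\max_ky_k/x_k=1$. Then there is a partition of $\{1,\ldots,n\}$ into non-empty sets $I,J$ such that
\begin{equation}\label{eq:partner}
y_k=x_k\quad(k\in I),\qquad y_l\ls e^{-L}x_l\quad(l\in J).
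\end{equation}
Let $\mathcal G_I$ be the set of $x\in\mathcal C$ that have such a partner for a given $I$. It is a countable union of convex cones. It suffices to prove that $\Lambda(\mathcal G_I)\ls4^n\Lambda(\mathcal C')$.

Normalize $x_j=1$ for some $j\in I$, and fix all the coordinates in $I$. Let $G,G'\subseteq(0,\infty)^J$ be the corresponding slices of $\mathcal G_I$ and $\mathcal C'$, and let $\nu=\prod_{l\in J}dx_l/x_l$. By Fubini's theorem, we need $\nu(G)\ls4^n\nu(G')$.

For each dyadic box $Q=\prod_{l\in J}[2^{i_l},2^{i_l+1})$ that meets $G$, fix a partner $y$ of one point of $G\cap Q$. By \eqref{eq:partner}, every $x$ with $x_J\in G\cap Q$ satisfies $y_l\ls\varepsilon^2x_l$ for $l\in J$, and $x_j=y_j$. The hypothesis applies to $\varepsilon x$ and $y$, and so the injective map
$$T_Q(x_J)=\frac{\varepsilon x_J+y_J}{1+\varepsilon}$$
sends $G\cap Q$ into $G'$. Its Jacobian with respect to $\nu$ is $\prod_{l\in J}\varepsilon x_l/(\varepsilon x_l+y_l)\gr2^{-n}$. Its image lies in $\varepsilon\prod_l[2^{i_l-1},2^{i_l+1})$, and each point belongs to at most $2^n$ of these boxes. Summing over $Q$ finishes the proof.
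\end{proof}

\begin{proof}[Proof of Theorem~$\ref{th:polytope}$]
Since $R_P\ls1$ on $[|P|,\infty)$, we may assume that $t\ls|P|$. Fix $B$, and let $\varepsilon=cs/t$ with a small constant $c=c_n>0$. We check the hypothesis of Lemma~\ref{lem:cones} for $\mathcal C=\mathcal C_B(as)$ and $\mathcal C'=\mathcal C_B(t)$.

Let $x,y,k,l$ be as in that lemma. Write $x=\alpha x'$ and $y=\beta y'$ with $x',y'\in\{v_P\gr as\}$. By symmetry, assume that $\alpha\gr\beta$. The point $z=(x+y)/(\alpha+\beta)$ lies in the half of $[x',y']$ next to $x'$, and $x_k'\ls2\varepsilon z_k$. Lemma~\ref{lem:sliding} gives $as\lesssim\varepsilon v_P(z)$. Hence $v_P(z)\gr t$ if $c$ is small enough, and $x+y\in\mathcal C'$.

Summing over $B$, we get $\Lambda_P(as)\lesssim\Lambda_P(t)+m(P)\log^d(et/s)$. Now apply Lemma~\ref{lem:rays}.
\end{proof}

The last result of this section bounds the size of a net at one level by the wet part at a lower level. It is used both in the construction and in the converse.

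\begin{proposition}\label{prop:net}
There is $S_n>0$ with the following property. Let $K$ be a convex body and $0<s<t\ls|K|$, with $S=\log(t/s)\gr S_n$. Then some finite set $Z\subseteq K$ meets every cap of volume at least $t$ and satisfies
$$\#Z\lesssim R_K(s)/S^d.$$
\end{proposition}

\begin{proof}
Put $t'=\sqrt{st}$ and $r=S/(8n)$. Let $Z$ be a maximal $r$-separated subset of $\{v_K=t'\}$ in the metric $d_K$. The balls $B_K(z,r/2)$, $z\in Z$, are disjoint, and by \eqref{eq:harnack} they lie in $\{s<v_K\ls t\}$. Lemma~\ref{lem:balls} and \eqref{eq:window} give $r^n\#Z\lesssim SR_K(s)$.

Write a cap of volume at least $t$ as $K\cap\{\ell\ls1\}$, where $\ell$ is affine and $\min_K\ell=\ell(x_0)=0$. The centroid $x_1$ of the cap satisfies $v_K(x_1)\gr t/e>t'$. Choose $x=x_0+\theta(x_1-x_0)$ on $[x_0,x_1]$ with $v_K(x)=t'$. Concavity gives $t'\gr\theta^nt/e$, so
$$\ell(x)\ls\theta\ls e^{1/n-S/(2n)}.$$
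Some $z\in Z$ has $d_K(x,z)\ls r$. By \eqref{eq:harnack}, $\ell(z)\ls e^{1/n-S/(4n)}\ls1$.
\end{proof}

\section{Construction of bodies with a given profile}\label{sec:construction}

For $1\ls k\ls\infty$ and $X>0$ define
$$\Psi_k(X)=\begin{cases}X,&X\ls k,\\ k\,(1+\log(X/k)),&X>k.\end{cases}$$
This function is non-decreasing in $k$ and in $X$, and $\Psi_k(CX)\ls C\Psi_k(X)$ for $C\gr1$. Let $L$ be a convex body, and if $k<\infty$ assume that $L$ is a polytope with $m(L)\lesssim k^d$. Then
\begin{equation}\label{eq:model}
R_L(t)\lesssim\Psi_k\big((|L|/t)^{1/(n+1)}\big)^d,\qquad t>0.
\end{equation}
For $t\gr|L|k^{-(n+1)}$ this follows from the upper bound in \eqref{eq:BL}. For smaller $t$, apply Theorem~\ref{th:polytope} to the levels $t$ and $|L|k^{-(n+1)}$.

We first write a profile as a sum of such functions. The argument adapts the classical discretization of quasi-concave functions in interpolation theory \cite{BK}.

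\begin{lemma}\label{lem:discretization}
For every profile $\varphi$ there is a finite or infinite sequence of pairs $(\rho_j,k_j)\in(0,1]\times[1,\infty]$, $j\gr0$, such that $\rho_0=1$, the $\rho_j$ are non-increasing, $\sum_{i\gr j}\rho_i\ls2\rho_j$, and the functions $f_j(u)=\Psi_{k_j}(\rho_je^u)$ satisfy
$$\tfrac12\varphi(u)\ls\max_jf_j(u)\ls\sum_jf_j(u)\ls10\varphi(u),\qquad u\gr0.$$
\end{lemma}

\begin{proof}
Extend $\varphi$ by $e^u$ for $u<0$. The function $(1-e^{-1})^{-1}\int_{-1}^0\varphi(u+r)\,dr$ is a $C^1$ profile lying between $\varphi$ and $2\varphi$. So we may assume that $\varphi$ is $C^1$, provided that we prove the last inequality with $5$ in place of $10$. We then have $1\ls\varphi'\ls\varphi$.

Let $g(u)=\Psi_1(e^u)$, a log-concave function. For $b\gr0$ put
$$\sigma_b=b+1-\varphi(b)/\varphi'(b),\qquad F_b(u)=\varphi'(b)\,g(u-\sigma_b).$$
We have $\sigma_0=0$ and $\sigma_b\ls b$. The tangent to $\varphi$ at $b$ vanishes at $\sigma_b-1$, so by convexity $\sigma_b$ is non-decreasing in $b$. On $[\sigma_b,\infty)$ the function $F_b$ coincides with this tangent. In particular,
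$$F_b(b)=\varphi(b),\qquad(\log\varphi)'(u)=(\log g)'(u-\sigma_u).$$
Concavity of $\log g$ now gives two facts.
\begin{enumerate}
\item[(i)] $F_b/\varphi$ is non-decreasing on $[0,b]$ and non-increasing on $[b,\infty)$. Hence $F_b\ls\varphi$.
\item[(ii)] $F_{b'}/F_b$ is non-decreasing when $b<b'$.
\end{enumerate}
Also, $F_b(u)=\Psi_k(\rho e^u)$ with $k=\varphi'(b)$ and $\rho=F_b(0)$. Here $k$ is non-decreasing in $b$, and $\rho$ is non-increasing by (i) and (ii).

Let $u_0=0$. Given $u_j$, put $f_j=F_{u_j}$ and let $u_{j+1}$ be the least $b>u_j$ such that
\begin{equation}\label{eq:stop}
f_j(b)\ls\varphi(b)/2\qquad\text{and}\qquad F_b(u_j)\ls\varphi(u_j)/2.
\end{equation}
By continuity, one of these is an equality at $b=u_{j+1}$. By (i), either $f_j$ or $f_{j+1}$ is then at least $\varphi/2$ throughout $[u_j,u_{j+1}]$. By (ii),
$$f_j\ls f_{j+1}/2\ \text{ on }[u_{j+1},\infty),\qquad f_{j+1}\ls f_j/2\ \text{ on }[0,u_j].$$
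Hence $\sum_jf_j\ls4\varphi$ and $\rho_{j+1}\ls\rho_j/2$. Since $\varphi(u_{j+1})\gr2\varphi(u_j)$, an infinite sequence $u_j$ tends to infinity, and in that case we are done.

Suppose that $u_{j+1}$ does not exist. If $f_j\gr\varphi/2$ on $[u_j,\infty)$, we stop. Otherwise the first inequality in \eqref{eq:stop} holds for all large $b$, so the second fails. By (i), $F_b\gr\varphi/2$ on $[u_j,b]$. We then append one last function, $f_{j+1}=\lim_{b\to\infty}F_b$. It has the required form, with $0<\rho_{j+1}\ls\rho_j$ and possibly $k_{j+1}=\infty$. It is at most $\varphi$ everywhere and at least $\varphi/2$ on $[u_j,\infty)$.
\end{proof}

Each $f_j$ will be realized by an affine copy of one of the following bodies.

\begin{lemma}\label{lem:domes}
There are a simplex $\Delta\subseteq\R^n$, a facet $F$ of $\Delta$, and convex bodies $Q_k$, $1\ls k\ls\infty$, such that $F\subseteq Q_k\subseteq\Delta$ and:
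\begin{enumerate}
\item[\rm(a)] for $k<\infty$, $Q_k$ is a polytope with $m(Q_k)\lesssim k^d$;
\item[\rm(b)] for every finite $\kappa\in[1,k]$, there are $\gtrsim\kappa^d$ pairwise disjoint caps of $Q_k$ that miss $F$ and have volume $\gtrsim\kappa^{-(n+1)}$ each.
\end{enumerate}
\end{lemma}

\begin{proof}
Use coordinates $(y,z)\in\R^d\times\R$. Fix a simplex $F'\supseteq[-4,4]^d$ and put
$$z_0=d+\max_{y\in F'}\|y\|_2^2,\qquad F=F'\times\{z_0\},\qquad\Delta=\conv(F\cup\{(0,-z_0)\}).$$
Then $\Delta\supseteq[-2,2]^d\times[0,z_0]$. Let $\psi_k$ be the piecewise linear interpolant of $r^2$ at the points of $k^{-1}\mathbb Z$, and let $\psi_\infty(r)=r^2$. Define
$$Q_k=\Big\{(y,z)\in\Delta:z\gr\sum_i\psi_k(y_i)\Big\}.$$
Since $0\ls\psi_k(r)-r^2\ls1/(4k^2)$, this body contains $F$.

For finite $k$, the body $Q_k$ lies over $\lesssim k^d$ grid cubes, and the part over each cube is defined by $3n$ linear inequalities. So $Q_k$ has $\lesssim k^d$ vertices. Each vertex belongs to at most $2^d+n+1$ facets, and (a) follows.

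For $p\in[-1,1]^d$ consider the cap
$$C_p=Q_k\cap\{z\ls2\ip py-\|p\|_2^2+d\kappa^{-2}\}.$$
Its points satisfy $\|y-p\|_2\ls\sqrt d/\kappa$ and $z\ls5d<z_0$. Over each $y$ with $\|y-p\|_\infty\ls1/(2\kappa)$, it contains a vertical segment of length $d\kappa^{-2}/2$. Letting $p$ range over $[-1,1]^d\cap(3\sqrt d/\kappa)\mathbb Z^d$ proves (b).
\end{proof}

\begin{proof}[Proof of Theorem~$\ref{th:construction}$]
Take $\rho_j,k_j,f_j$ from Lemma~\ref{lem:discretization}. Put $l_j=\rho_j^{(n+1)/3}$ and $b_j=\sum_{i\gr j}l_i$, so that $b_j\ls2l_j$. For $Y\subseteq\R$, let $[Y]$ be the convex hull of the points $(y,y^2,0,\ldots,0)$, $y\in Y$, and the basis vectors $e_3,\ldots,e_n$. Define
$$F_j=[\{b_{j+1},b_j\}],\qquad\Delta_j=[\{b_{j+1},\tfrac12(b_j+b_{j+1}),b_j\}],\qquad\Delta_j'=[\{0,b_{j+1},b_j\}].$$
Then $|\Delta_j|\approx_n\rho_j^{n+1}$ and $|\Delta_j'|\lesssim\rho_j^{n+1}$. The union $K^+$ of all the $\Delta_j$ and $\Delta_j'$ is a convex body: it is the iterated pyramid over a planar convex set inscribed in a parabola. The hyperplane spanned by $F_j$ meets $K^+$ in $F_j$ and separates $\Delta_j$ from all the other pieces.

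Let $D_j$ be the image of $Q_{k_j}$ under an affine map that sends $(\Delta,F)$ to $(\Delta_j,F_j)$. Define
$$K=\bigcap_j\big((K^+\setminus\Delta_j)\cup D_j\big).$$
Each set in this intersection is closed. It is also convex, because a segment in $K^+$ that crosses the hyperplane of $F_j$ does so inside $F_j\subseteq D_j$. Thus $K$ is a convex body, it is the union of the $D_j$ and the $\Delta_j'$, and $|K|\approx_n1$.

By Corollary~\ref{cor:monotone} and the monotonicity of $W_K$, we have $R_K(t|K|)\approx_nR_K(t)$. So it suffices to show that $R_K(t)\approx_n\varphi(u)^d$ for $t=e^{-(n+1)u}$, $u\gr0$.

For the upper bound, apply \eqref{eq:model} to $D_j$ with $k=k_j$, and to each non-degenerate $\Delta_j'$ with $k=1$. By \eqref{eq:subadditive},
$$R_K(t)\lesssim\sum_jf_j(u)^d\lesssim\varphi(u)^d.$$

For the lower bound, choose $j$ with $f_j(u)\gr\varphi(u)/2$ and put $X=\rho_je^u$. Let $C$ be a large constant depending on $n$. If $X\ls C$, then $\varphi(u)\ls2C$, and the trivial bound $R_K(t)\gtrsim1$ suffices. Otherwise let $\kappa=\min\{k_j,X/C\}\gr1$.

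By convexity, a non-empty cap of $D_j$ that misses $F_j$ is a cap of $K$. So Lemma~\ref{lem:domes} gives $\gtrsim\kappa^d$ disjoint caps of $K$ of volume at least
$$t_0=c_n(\rho_j/\kappa)^{n+1}=c_n(X/\kappa)^{n+1}t.$$
If $C$ is large, Proposition~\ref{prop:net} applies to the levels $t<t_0$. Its net has a point in each of these caps, and therefore
$$R_K(t)\gtrsim\kappa^d\log^d(X/\kappa)\gtrsim\Psi_{k_j}(X)^d\gtrsim\varphi(u)^d.$$
This proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~$\ref{cor:logconcave}$]
(a) Define
$$E(r)=\sup_{0<s\ls r}(s/r)^{d/(n+1)}\frac{w_\mu(s)}s,\qquad\omega(t)=\frac t{E(1)}\sup_{t\ls r\ls1}E(r).$$
By \eqref{eq:relative}, $E(r)\approx_nw_\mu(r)/r$. Since $r^{d/(n+1)}E(r)$ is non-decreasing, $\omega\in\Omega_n$. The lower bound on $\omega$ is clear, and the upper bound follows from \eqref{eq:doubling}.

(b) Put $h(u)=(\omega(t)/t)^{1/d}$, where $t=e^{-(n+1)u}$. Then $h(0)=1$, $h$ is non-decreasing, and $e^{-u}h(u)$ is non-increasing. Let $\varphi(u)=1+\int_0^uh$. We have
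$$h(u)\ls1+(1-e^{-u})h(u)\ls\varphi(u)\ls(1+u)h(u).$$
In particular $\varphi'\ls\varphi$, so $\varphi$ is a profile. Under the additional hypothesis, $h(r)\ls e^{-\delta(u-r)}h(u)$ for $r\ls u$, and hence $\varphi\ls(1+1/\delta)h$. Apply Theorem~\ref{th:construction}.
\end{proof}

\section{Necessary conditions}\label{sec:converse}

Theorem~\ref{th:converse} rests on an inequality between three levels.

\begin{theorem}\label{th:three}
Let $n\in\{2,3\}$ and let $K\subseteq\R^n$ be a convex body of volume one. For $0<t_2<t_1<t\ls1$,
$$R_K(t_1)\lesssim R_K(t)+\left(\frac{\log(t/t_1)}{\log(t/t_2)}\right)^dR_K(t_2).$$
\end{theorem}

\begin{proof}
Put $s=\log(t/t_1)$ and $S=\log(t/t_2)$, and let $C$ be a large constant. If $s\ls1$, then $R_K(t_1)\ls eR_K(t)$. If $S\ls Cs$, use Corollary~\ref{cor:monotone}. So assume that $s>1$ and $S>Cs$. Then $t'=te^{-S/2}$ satisfies $t'\ls at_1$ and $t'<1/e$.

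Apply Proposition~\ref{prop:net} to the levels $t_2<t'$, and let $P=\conv(Z)$. By separation,
$$\{v_K\gr t'\}\subseteq P\subseteq K.$$
For $n=2$, $m(P)$ is the number of vertices. For $n=3$, the normal cone at a vertex of degree $k$ splits into $k-2$ simplicial cones, and the average degree is less than $6$ by Euler's formula. In both cases
\begin{equation}\label{eq:euler}
m(P)\ls4\,\#Z\lesssim R_K(t_2)/S^d.
\end{equation}

We compare the wet parts of $P$ and $K$. By \eqref{eq:shell},
$$W_K(t_1)\ls W_P(t_1)+W_K(t')\ls W_P(t_1)+\tfrac12W_K(t_1),$$
so $R_K(t_1)\ls2R_P(t_1)$. Next, suppose that $v_K(x)\gr2^nt'$. By concavity of $v_K^{1/n}$, the set $\frac12(x+M_K(x))$ lies in $\{v_K\gr t'\}\subseteq P$. Hence $v_P(x)\gtrsim v_K(x)$ by \eqref{eq:macbeath}. It follows that $W_P(t)\ls W_K(C_nt)$, and Corollary~\ref{cor:monotone} gives $R_P(t)\lesssim R_K(t)$. Theorem~\ref{th:polytope} now yields
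$$R_K(t_1)\lesssim R_K(t)+m(P)s^d,$$
and \eqref{eq:euler} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~$\ref{th:converse}$]
Let $|K|=1$ and $h(u)=R_K(e^{-(n+1)u})^{1/d}$, so that $h(0)=1$. For $0\ls u_0<u_1$ and $0<\theta<1$ we have
$$h((1-\theta)u_0+\theta u_1)\lesssim(1-\theta)h(u_0)+\theta h(u_1).$$
This follows from Theorem~\ref{th:three} if $\theta\ls1/2$, and from Corollary~\ref{cor:monotone} otherwise. Hence the largest convex minorant $G$ of $h$ satisfies $G\approx_nh$.

Put $G_1(u)=\sup_{r\gr0}e^{-r}G(u+r)$. This function is convex, and $e^{-u}G_1(u)$ is non-increasing. By \eqref{eq:relative}, $h(u+r)\lesssim e^rh(u)$, so $G_1\approx_nh$. Finally, $h(u)\gtrsim1+u$ by \eqref{eq:BL}. Therefore
$$\varphi(u)=\max\{1+u,\ G_1(u)/G_1(0)\}$$
is a profile with $\varphi\approx_nh$.
\end{proof}

For $n\gr4$, the number $m(P)$ is not bounded by a multiple of the number of vertices, so the first inequality in \eqref{eq:euler} is not available. To prove Theorem~\ref{th:lower} we use a contraction of the Hilbert geometry in place of the approximating polytope. It imitates the coordinatewise power map of an orthant.

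\begin{proof}[Proof of Theorem~$\ref{th:lower}$]
Assume that $K$ has volume one and centroid $0$. Put $\tau=\log(e/t)$ and $T=\log(e/s)$. By Corollary~\ref{cor:monotone}, we may assume that $T/\tau$ exceeds a large constant depending on $n$. Set
$$A=(n+1)(n+2),\qquad L=T/(4n),\qquad t_*=ate^{-\tau},$$
and define $\theta$ by $nAe^{-\theta L}=t_*$. Then $\theta L\gr1$ and $\theta\approx_n\tau/T$, so $\theta$ is small.

Let $\mathcal L$ be the set of affine functions $\ell$ that are non-negative on $K$ and satisfy $\ell(0)=1$. It contains the constant $1$, and its members are at most $n+1$ on $K$. By \eqref{eq:gauge}, $v_K\ls n\ell$ on $K$ for every $\ell\in\mathcal L$. For $x\in\inte(K)$ consider the convex body
$$D(x)=\{(ry,r):y\in K,\ r\gr0,\ r\ell(y)\ls\ell(x)^\theta\text{ for all }\ell\in\mathcal L\}\subseteq\R^{n+1}.$$
Write its centroid as $(r(x)F(x),r(x))$, with $F(x)\in\inte(K)$. By \eqref{eq:harnack},
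$$D(x')\subseteq e^{2\theta d_K(x,x')}D(x),$$
so $F$ is continuous.

A non-negative linear function on $D(x)$ is at most $n+2$ times its value at the centroid. This has two consequences. First, if $d_K(x,x')\ls1/\theta$, then $r(x)\ell(F(x))\approx_nr(x')\ell(F(x'))$ for all $\ell\in\mathcal L$. Taking the two functions that vanish at the ends of the chord through $F(x)$ and $F(x')$, we obtain
\begin{equation}\label{eq:contraction}
d_K(x,x')\ls1/\theta\quad\Longrightarrow\quad d_K(F(x),F(x'))\lesssim1.
\end{equation}
Second, $(x,1)/(n+1)\in D(x)$, so $r(x)\gr1/A$. Hence $\ell(F(x))\ls A\ell(x)^\theta$ for all $\ell\in\mathcal L$.

Let $K'=(1-e^{-L})K$. By \eqref{eq:gauge}, its interior contains $\{v_K>t_*\}$. For $x\in\partial K'$ choose $\ell\in\mathcal L$ with $\ell(x)=e^{-L}$. On the segment $[x,F(x)]$ we have $\ell\ls Ae^{-\theta L}$, and hence $v_K\ls t_*$. So, on $\partial K'$, the straight homotopy from the identity to $F$ avoids $\{v_K>t_*\}$. By homotopy invariance of the degree,
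$$F(K')\supseteq\{v_K>t_*\}.$$

Let $Z$ be a maximal $(1/\theta)$-separated subset of $K'$ in the metric $d_K$. By \eqref{eq:contraction} and Lemma~\ref{lem:balls}, $\lambda_K(\{v_K>t_*\})\lesssim\#Z$. Summing \eqref{eq:shell} over the levels $a^it\gr te^{-\tau}$ and using Corollary~\ref{cor:monotone}, we get
$$\tau R_K(t)\lesssim\#Z.$$
On the other hand, $v_K\gr e^{-nL-1}$ on $K'$ by concavity. By \eqref{eq:harnack}, the disjoint balls $B_K(z,1/(2\theta))$, $z\in Z$, lie in $\{v_K\gr e^{-2nL-1}\}\subseteq\{v_K>s\}$. Lemma~\ref{lem:balls} and \eqref{eq:window} give
$$\theta^{-n}\#Z\lesssim TR_K(s).$$
The last two displays show that $R_K(t)\lesssim(\tau/T)^dR_K(s)$, which is the assertion.
\end{proof}

\begin{remark}\rm
The convexity in Theorem~\ref{th:converse} does not follow from the two-level inequalities. For large $b$, let
$$h(u)=\min\{e^u,\ e^b(1+u)/(1+b)\}.$$
Then $e^{-u}h(u)$ is non-increasing and $h(u)/(1+u)$ is non-decreasing. So the right side of \eqref{eq:main}, with $h$ in place of $\varphi$, obeys \eqref{eq:BL}--\eqref{eq:doubling} and the inequality of Theorem~\ref{th:lower}, uniformly in $b$. However, a positive convex function satisfies
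$$\varphi(b)\ls\varphi(b-\log b)+\frac{\log b}b\,\varphi(2b).$$
Thus $h\ls\varphi\ls Ch$ forces $C\gr b/(1+2\log b)$.
\end{remark}

\noindent\textbf{2020 Mathematics Subject Classification.} Primary 52A20; Secondary 52A22, 52A27, 52C17, 60D05.

\smallskip

\noindent\textbf{Keywords.} Wet parts, floating bodies, economic cap coverings, log-concave measures, Hilbert geometry, random polytopes.

\end{document}
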